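\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Using the Parity of Two Rankings to Test Sparse and Degree-Corrected Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for the number of communities in a network are usually calibrated by first recovering the communities, which cannot be done consistently when degrees are bounded. We give a test that needs no recovery. Groups of $k_0+1$ nodes are ranked twice, from disjoint sets of edges, and the statistic counts the groups whose two rankings differ by an even permutation. Given the number of groups, it is exactly binomial under every stochastic block model with at most $k_0$ communities, whatever the size, density or ranking rule. A modified statistic has the same law under the Poisson degree-corrected model with arbitrary unknown degree parameters. For Bernoulli degree-corrected edges we bound the error explicitly.

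We then study power for fixed $k_0$ against fixed bounded graphons. If the average degree diverges, a polynomial-time version is consistent against every alternative. If it is any positive constant, a nearly linear-time version is consistent unless the alternative has an equitable merge that lies in the null. Against those exceptions, when the graphon is bounded away from zero, no test is consistent at small degree. For the planted partition model, versions tuned to the alternative are consistent throughout the interior of the weak recovery region, and in polynomial time above the Kesten--Stigum threshold. Under separation conditions, the test also has power with order $n/\log n$ communities.
\end{abstract}

\section{Introduction}

The stochastic block model of Holland et al.\ (1983) describes a network on $n$ nodes by a membership vector $\sigma\in[k]^n$ and a symmetric matrix $B$. The entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $B_{\sigma(i)\sigma(j)}$. The degree-corrected model of Karrer and Newman (2011) multiplies these means by $\omega_i\omega_j$. Before interpreting either fit, one wants to know whether a proposed number $k_0$ of communities is enough. The difficulty is that the null hypothesis contains $n$ unknown labels, and in the second model also $n$ unknown degree parameters.

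The usual approach is to estimate them. Lei (2016) used the largest singular value of the residual matrix. Hu et al.\ (2021), whose work is our starting point, used the largest standardized deviation among the node-to-block edge counts, with the aim of allowing nearly $n$ communities. Both treat dense networks and assume that the labels are recovered exactly. Hu et al.\ left two problems open: the null distribution when degree parameters are unknown, and the extension to sparse networks. They also noted that their statistic misses merged communities in the balanced planted partition model, and suggested adding an artificial community as a remedy.

Later tests cover degree correction and sparser networks; see Zhang and Amini (2023), Jin et al.\ (2023, 2025) and Wu et al.\ (2025, 2026). Their null distributions are asymptotic and are derived for growing degrees. The conditional tests of Karwa et al.\ (2024) are exact when the labels are known. Universal inference (Yanchenko et al., 2026) bounds the level in finite samples, but rests on maximizing the likelihood over the null. At bounded degree, non-backtracking eigenvalues count the community contrasts that exceed the Kesten--Stigum threshold (Bordenave et al., 2018), and moments identify generic models of known order (Bickel et al., 2011). Mossel et al.\ (2024) relate testing to weak recovery for the Erd\H{o}s--R\'enyi null. We know of no earlier test for general $k_0$ with a parameter-free null distribution that applies at bounded degree.

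In this article we calibrate a test without estimating anything. Among any $k_0+1$ nodes of a $k_0$-block model, two belong to the same community. Exchanging their held-out edges preserves the law of the data and reverses the parity of any ranking that scores the nodes by those edges. The parity is therefore a fair coin, although we do not know which two nodes are responsible. This gives an exact null distribution with no condition on density, community sizes, separation or $k_0$ (Theorem~\ref{thm:null}). It extends to unknown degree parameters, exactly for Poisson edges and approximately for Bernoulli edges (Theorem~\ref{thm:dc}). Thus both problems above have a solution once the maximum deviation is replaced by a different function of the node-to-block counts.

Keeping one bit per group still leaves enough power. For fixed $k_0$ and a fixed bounded graphon, the test has no blind spot once the degree diverges, however slowly (Theorem~\ref{thm:div}). Among graphons bounded away from zero, it detects precisely the alternatives that can be detected at every constant degree (Theorem~\ref{thm:bdd}). We also convert any algorithm that weakly resolves $k_0+1$ communities in a slightly noisier model, with probability bounded away from zero, into a consistent test (Theorem~\ref{thm:box}). For the planted partition model this reaches the weak recovery threshold for every $k_0$ below the true number of communities.

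Several ingredients have precedents. Rectangular hold-out sets were used by Chen and Lei (2018). Zhang and Amini (2023) compress rows by estimated blocks and condition on degrees. Bounding the number of latent classes by a rank is familiar for mixtures (Kasahara and Shimotsu, 2014; Vandermeulen and Scott, 2019). Products of determinants from split samples appear in Kong (2020), and antisymmetrization is used to test the rank of a quantum state (O'Donnell and Wright, 2015). For $k_0=1$, our coin is Kendall's concordance indicator. The link between equitable partitions of graphons and branching processes is due to Hladk\'y et al.\ (2024), building on Greb\'ik and Rocha (2022); we reprove the part we need.

Section~\ref{sec:test} defines the test and states its null distribution and power. Section~\ref{sec:dc} treats degree correction, and Section~\ref{sec:disc} discusses limitations. The proofs are in the supplementary materials that follow.

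\section{A parity test for the stochastic block model}\label{sec:test}

We test
\[
H_0:\ k\le k_0\qquad\text{against}\qquad H_1:\ k>k_0 ,
\]
where $\sigma$ and $B$ are arbitrary under $H_0$. Fix $\epsilon\in(0,1/2)$. A \emph{parity test} has four steps.
\begin{enumerate}
\item Independently of $A$, put each node in $I$ with probability $\epsilon$, and otherwise in $J_1$ or $J_2$ by a fair coin. Nodes in $I$ are \emph{probes}. The subgraph on $J=J_1\cup J_2$ is the \emph{training graph}. For a probe $i$, write $X_i=(A_{ij})_{j\in J_1}$ and $Y_i=(A_{ij})_{j\in J_2}$.
\item Without looking at the rows $Y_i$, form disjoint groups $g=1,\dots,N$ of $k_0+1$ probes each. Still without looking at them, choose for each group a first ranking of its members and a real-valued score function $f_g$. These choices may be randomized.
\item Rank the members of group $g$ a second time by $f_g(Y_i)$, breaking ties uniformly at random.
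\item Let $T_n$ be the number of groups in which the two rankings disagree on an even number of pairs.
\end{enumerate}
For example, one may cluster the training graph into $k_0+1$ blocks and rank each probe by the block that best fits its edge counts, first using $X_i$ and then using $Y_i$.

\subsection{The exact null distribution}

\begin{theorem}\label{thm:null}
For every $n$ and $k_0$, every stochastic block model with at most $k_0$ communities, and every choice in step 2, the conditional law of $T_n$ given $N$ is $\Bin(N,1/2)$.
\end{theorem}

We reject when the upper-tail binomial $p$-value is at most $\alpha$. A poor clustering in step 2 can cost power, but it cannot affect the level. If $\widehat k$ is the first value of $k_0=1,2,\dots$ that is not rejected, then $P(\widehat k\le k)\ge1-\alpha$ for every $n$. The same proof covers weighted edges whose laws depend only on the two labels. It also gives an exact test of a membership vector $\sigma_0$, by taking as groups pairs of nodes from the same block of $\sigma_0$.

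Parity is the only rank statistic of $k_0+1$ nodes with this property. Suppose a function $h$ of the ranking has the same mean $a$ whenever the independent scores have at most $k_0$ distinct laws. Give two nodes a common continuous law, and put all other scores on disjoint intervals. This shows that $h(s)+h(s')=2a$ whenever the rankings $s,s'$ differ by an adjacent transposition. Hence $h-a$ is a multiple of the sign.

\subsection{The asymptotic power}\label{sec:power}

In this subsection and the next, $k_0$ is fixed. Under the alternative, $\xi_1,\dots,\xi_n$ are independent and uniform on $[0,1]$. Given them, edges are independent with
\begin{equation}\label{eq:alt}
P(A_{ij}=1\mid\xi)=\rho_nW(\xi_i,\xi_j),
\end{equation}
where $W$ is a fixed symmetric measurable function with $0\le W\le M$. This includes block models and many degree-corrected and mixed membership models. We say that $W$ has \emph{at most $k_0$ rows} if the random function $W(\xi_1,\cdot)\in L^1$ almost surely takes at most $k_0$ values. In that case \eqref{eq:alt} is a mixture of null models.

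Call a parity test \emph{consistent} if its power tends to one for every sequence of levels with $\log(1/\alpha_n)=o(n)$.

We use the following form of step 2. The probes are grouped at random. For each group, a \emph{colouring} $(c_j)_{j\in J}$ is computed from the training graph and fresh randomness, without using the division of $J$ into halves. Each $X_i$ and $Y_i$ in the group is reduced to its vector of edge counts by colour. Each distinct count vector then receives an independent uniform score. The same scores are used for both rankings, and ties are broken independently. It remains to choose the colouring.

Suppose first that $n\rho_n\to\infty$. Draw $R$ with $P(R=t)=2^{-t}$ for $t\ge1$, and cap it at $\lceil\log n\rceil$. Start from the trivial partition of $J$ and repeat the following $R$ times. Subtract the block averages from the training matrix, find sets $S,S'$ whose residual sum is within a constant factor of the largest possible in absolute value, and refine the partition by $S$ and $S'$. This is the procedure of Frieze and Kannan (1999), and Lemma~\ref{lem:an} makes it polynomial. The colours are the final classes. Before counting, we keep each probe edge independently with probability $\min(1,1/\bar d)$, where $\bar d$ is the average training degree.

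\begin{theorem}\label{thm:div}
If $n\rho_n\to\infty$ and $W$ has more than $k_0$ rows, this polynomial-time parity test is consistent.
\end{theorem}

Now let $\rho_n=1/n$, so that the expected degrees are bounded. A merge of communities is \emph{equitable} if any two communities that are merged have the same expected number of neighbours in every merged class. These are the merges for which the grouped difference of Hu et al.\ (2021) vanishes to leading order. The balanced planted partition model is one example.

For a general $W$, put $\mathsf Tf(x)=\int W(x,y)f(y)\,dy$. Call a $\sigma$-field $\cC$ on $[0,1]$ equitable if $\mathsf T$ maps $L^2(\cC)$ into itself. Let $\cC$ be the smallest such field, up to null sets, and set
\[
W^*=E[W\mid\cC\otimes\cC].
\]
For a block model, $W^*$ is its coarsest equitable merge.

We draw $R$ as before and now colour the training graph by $R$ rounds of \emph{colour refinement}. All nodes start with one colour. In each round, a node's new colour records its old colour and its numbers of neighbours of each colour. With sorting, the whole test takes time $O\{(n+e)\log^2n\}$ for a network with $e$ edges.

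\begin{theorem}\label{thm:bdd}
Let $\rho_n=1/n$.
\begin{enumerate}
\item[(i)] If $W^*$ has more than $k_0$ rows, the parity test with colour refinement is consistent.
\item[(ii)] If $W^*$ has at most $k_0$ rows and $(W-W^*)^2\le W^*/5$ almost everywhere, then for all large $n$ every test of level $\alpha$ has power at most $C\sqrt\alpha$. Here $C$ depends only on $M$.
\end{enumerate}
\end{theorem}

Since $(cW)^*=cW^*$, part (i) holds at every positive degree, even below the percolation threshold. If $W$ is bounded away from zero, the inequality in (ii) holds for $cW$ when $c$ is small. For such $W$, therefore, if some test has both errors tending to zero against $cW$ for each $c>0$, then this one parity test does so.

In particular, for a block model with no nontrivial equitable merge, $\widehat k$ is consistent at every positive degree when $\alpha_n=1/n$. This covers all models whose communities have distinct expected degrees.

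\subsection{A test built on weak recovery}

An equitable alternative can become detectable as the degree increases. Consider a block model with independent labels of law $\pi$ on $[k]$, all $\pi_u>0$, and edge probabilities $Q_{uv}/n$, where $\pi$ and $Q$ are fixed. A set $S$ of nodes \emph{$\gamma$-resolves} communities $u$ and $v$ if
\begin{equation}\label{eq:resolve}
\Big|\sum_{j\in S}\big(Q_{u\sigma(j)}-Q_{v\sigma(j)}\big)\Big|\ge\gamma n .
\end{equation}
That is, nodes of the two communities expect different numbers of neighbours in $S$.

A \emph{degraded copy} of the training graph is obtained as follows. Sample $\lfloor(1-2\epsilon)n\rfloor$ of its nodes in random order. Then, independently with probability $\epsilon$, replace each entry among them by a new Bernoulli$(1/n)$ variable. The result is a block model with edge probabilities $\{(1-\epsilon)Q_{uv}+\epsilon\}/n$. (On the exponentially unlikely event that $J$ is too small, we use a constant colouring.)

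Given an algorithm that outputs a set of nodes, we run it for each group on $\binom{k_0+1}2$ independently drawn degraded copies. The colour of a node records which of the outputs contain it.

\begin{theorem}\label{thm:box}
Suppose there are $\gamma>0$ and $k_0+1$ communities with the following property. For each pair of them and all large $n$, the algorithm's output on a degraded copy $\gamma$-resolves the pair with probability at least $\gamma$. Then the resulting parity test is consistent. It calls the algorithm $O(n)$ times.
\end{theorem}

The probability in the hypothesis includes the randomness of the network. The algorithm may fail on most inputs, and it need never resolve all the pairs in one run.

For the planted partition model, take $\pi_u=1/k$, $Q_{uu}=a$ and $Q_{uv}=b$ for $u\ne v$, with $a,b>0$. \emph{Weak recovery} is possible if, for some $\gamma>0$ and all large $n$, an estimator agrees with $\sigma$, up to relabelling, on a fraction $1/k+\gamma$ of the nodes with probability at least $\gamma$.

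\begin{corollary}\label{cor:pp}
Consider the planted partition model and any $k_0<k$. The tests below may depend on $(a,b,k)$.
\begin{enumerate}
\item[(i)] If $(a-b)^2>k\{a+(k-1)b\}$, some polynomial-time parity test is consistent.
\item[(ii)] If weak recovery is possible at every point of a neighbourhood of $(a,b)$, some parity test is consistent. If recovery is assumed only along subsequences, the conclusion holds along a subsequence.
\end{enumerate}
\end{corollary}

Mossel et al.\ (2024, Theorem 1.1) prove that, at any average degree below the weak recovery threshold, this model is mutually contiguous with an Erd\H{o}s--R\'enyi graph. That graph belongs to $H_0$ for every $k_0$. So, away from the boundary of the recovery region and subject to the remark on subsequences, an exact binomial null distribution costs nothing in the detection threshold.

\subsection{Many communities}

Now let $\sigma$ be fixed and let $k$, $k_0$ and $B$ depend on $n$. Write $m$ for the smallest community size and
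\[
\Delta^2=\min_{u\ne v}\sum_{j=1}^n\big(B_{u\sigma(j)}-B_{v\sigma(j)}\big)^2 .
\]

\begin{theorem}\label{thm:many}
There is an absolute constant $C$ with the following property. Let $k>k_0$, and suppose that either
\begin{enumerate}
\item[(i)] $m\ge C\log n$ and $\Delta^2\ge C\sqrt{n\log n}$; or
\item[(ii)] $B_{uu}=p>q=B_{uv}$ for all $u\ne v$, and $m(p-q)^2\ge Cp\log n$.
\end{enumerate}
Then a parity test has $p$-value at most $2^{-m/6}$ with probability tending to one. In (i) it runs in polynomial time and uses no model parameter. In (ii) it uses $p+q$ and an exhaustive search.
\end{theorem}

Both cases allow $k$ of order $n/\log n$ in dense networks. For (i), this happens when any two rows of $B$ differ appreciably on a fixed fraction of the nodes.

\section{Extension to the degree-corrected block model}\label{sec:dc}

The null hypothesis is now that the entries are independent, either Poisson or Bernoulli, with means
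\[
P_{ij}=\omega_i\omega_jB_{\sigma(i)\sigma(j)},\qquad\sigma\in[k_0]^n ,
\]
where $\omega_i>0$, $\sigma$ and $B$ are unknown. Two rows from the same community no longer have the same law, so we equalize their lengths.

Fix an integer $r\ge1$. Put the edges of $Y_i$ in random order and list the first $r$ endpoints, or all of them if there are fewer. In group $g$, cut every list to the length $r_g$ of the shortest one. Step 3 is applied to the cut lists. The first ranking and the score function may depend on $r_g$. Define
\[
\eta=\max_{i\in I}\frac{\sum_{j\in J_2}P_{ij}^2}{\big(\sum_{j\in J_2}P_{ij}\big)^2},
\]
with $0/0=0$. This quantity does not change when the overall density is rescaled.

\begin{theorem}\label{thm:dc}
Under the degree-corrected null, condition on the split and on $N$.
\begin{enumerate}
\item[(i)] For Poisson edges, $T_n$ has exactly the law $\Bin(N,1/2)$.
\item[(ii)] For Bernoulli edges, its total variation distance from $\Bin(N,1/2)$ is at most $4r^2\eta\sqrt{k_0n}$.
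\end{enumerate}
\end{theorem}

If the entries of each row of $P$ are within a constant factor of one another, then $\eta=O(1/|J_2|)$, and the bound in (ii) is $O(r^2\sqrt{k_0/n})$ for a typical split. This holds at every density, and in particular under condition (A4) of Hu et al.\ (2021).

For power, we use the colourings of Section~\ref{sec:test}. We cut the lists from both halves to the shortest length among the $2(k_0+1)$ lists of the group, and give an independent uniform score to each sequence of colours. We say that $W$ has \emph{at most $k_0$ rays} if almost every row is a nonnegative multiple of one of $k_0$ fixed functions.

\begin{theorem}\label{thm:dcpower}
Fix $r\ge k_0$. Theorems~\ref{thm:div} and~\ref{thm:bdd} hold for the degree-corrected null and test, with ``rows'' replaced by ``rays''. Theorem~\ref{thm:box} holds if all $d_u=\sum_v\pi_vQ_{uv}$ are positive and the summand in \eqref{eq:resolve} is replaced by $Q_{u\sigma(j)}/d_u-Q_{v\sigma(j)}/d_v$. Corollary~\ref{cor:pp} holds unchanged.
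\end{theorem}

\section{Discussion}\label{sec:disc}

The parity test separates calibration from clustering. Its null distribution follows from the pigeonhole principle, and its power comes from whatever community information an algorithm can extract. This is why the same binomial law applies to dense and bounded-degree networks.

Our power results concern consistency, and we report no numerical study. Random scores make the proofs apply to all alternatives, but their advantage per group can be very small when $k_0$ is large. Fitted labels, as in Theorem~\ref{thm:many}, are the natural scores in applications. For general equitable alternatives at intermediate degrees we give a sufficient condition for power and do not prove a matching converse. Finally, the null law for Bernoulli degree-corrected edges is approximate, and its error bound is weak when a few nodes receive most of a probe's expected edges.

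\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abbe, E. and Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71.
\item Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35.
\item Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39.
\item Bollob\'as, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31.
\item Bordenave, C., Lelarge, M. and Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs. \emph{Ann. Probab.} 46.
\item Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. \emph{JASA} 113.
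\item de Bruijn, N. G. (1955). On some multiple integrals involving determinants. \emph{J. Indian Math. Soc.} 19.
\item Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.
\item Greb\'ik, J. and Rocha, I. (2022). Fractional isomorphism of graphons. \emph{Combinatorica} 42.
\item Hladk\'y, J., Hng, E. K. and Limbach, A. M. (2024). Graphon branching processes and fractional isomorphism. Preprint.
\item Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.
\item Hu, J., Zhang, J., Qin, H., Yan, T. and Zhu, J. (2021). Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. \emph{JASA} 116. arXiv:1703.06558.
\item Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. \emph{JASA} 118.
\item Jin, J., Ke, Z. T., Tang, J. and Wang, J. (2025). Network goodness-of-fit for the block-model family. arXiv:2502.08609.
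\item Karrer, B. and Newman, M. (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83.
\item Karwa, V. et al.\ (2024). Monte Carlo goodness-of-fit tests for degree corrected and related stochastic blockmodels. \emph{JRSS B} 86.
\item Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. \emph{JRSS B} 76.
\item Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. \emph{SODA}.
\item Lei, J. (2016). A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.} 44.
\item Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23.
\item Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
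\item O'Donnell, R. and Wright, J. (2015). Quantum spectrum testing. \emph{STOC}.
\item Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47.
\item Wu, Y. et al.\ (2025). A goodness-of-fit test for sparse networks. arXiv:2503.11990.
\item Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
\item Yanchenko, E., Williams, J. P. and Martin, R. (2026). Universal inference for model selection on networks. arXiv:2606.30981.
\item Zhang, L. and Amini, A. A. (2023). Adjusted chi-square test for degree-corrected block models. \emph{Ann. Statist.} 51.
\end{list}}

\newpage
\renewcommand{\thesubsection}{S\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}
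\begin{center}{\Large\bf Supplementary Materials}\end{center}

\subsection{Lemmas}

We first state three published results.

\begin{lemma}[Alon and Naor, 2006]\label{lem:an}
There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a matrix $D$, finds sets $S,S'$ for which $|\sum_{S\times S'}D_{ij}|$ is at least $c_0$ times its maximum over all pairs of sets.
\end{lemma}

\begin{lemma}[Mossel et al., 2013]\label{lem:mos}
Let $x$ have independent, identically distributed coordinates in a finite set. Obtain $y$ by resampling each coordinate independently with probability $s>0$. There is $C_s$, depending only on $s$, such that $P(x\in E,\,y\in E')\ge\beta^{C_s}$ whenever $P(x\in E)\ge\beta$ and $P(x\in E')\ge\beta$.
\end{lemma}

\begin{lemma}[Abbe and Sandon, 2018]\label{lem:as}
In the planted partition model with $(a-b)^2>k\{a+(k-1)b\}$, there are $\gamma>0$ and a polynomial-time algorithm that, with probability tending to one, outputs a set whose intersections with some two communities differ in size by at least $\gamma n$.
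\end{lemma}

The next lemma shows that parity detects linear independence. Let $\mu_0,\dots,\mu_{k_0}$ be laws on a countable set. Given an ordering $\prec$ of that set, draw $Z_a\sim\mu_a$ independently and rank them, breaking ties at random. Let $s(\prec)$ be the expected sign of the ranking permutation. Define
\[
H(\mu_0,\dots,\mu_{k_0})=E\,s(\prec)^2 ,
\]
where $\prec$ is induced by independent uniform scores. Both $s(\prec)$ and $H$ are Lipschitz in the laws with respect to total variation.

\begin{lemma}\label{lem:pos}
If $\mu_0,\dots,\mu_{k_0}$ are linearly independent, then $H>0$. This holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\mu_a$ is the law of independent Poisson counts with summable mean vector $\Lambda_a$, and the $\Lambda_a$ are distinct.
\item[(b)] $\mu_a=p_a^{\otimes r}$, where $r\ge k_0$ and the probability vectors $p_a$ are distinct.
\end{enumerate}
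\end{lemma}

\begin{proof}
Let $\mu(z)$ be the column vector $(\mu_a(z))_a$. Outcomes with a tie have expected sign zero, so
\begin{equation}\label{eq:db}
s(\prec)=\sum_{z_0\prec\dots\prec z_{k_0}}\det[\mu(z_0),\dots,\mu(z_{k_0})].
\end{equation}
This is an ordered sum of the kind studied by de Bruijn (1955).

The vectors $\mu(z)$ span $\mathbb R^{k_0+1}$ and sum to the all-ones vector $\mathbf 1$. If $k_0+1=2l$, choose $z_1,\dots,z_{2l}$ with $D=\det[\mu(z_1),\dots,\mu(z_{2l})]\ne0$. If $k_0+1=2l+1$, choose them with $D=\det[\mu(z_1),\dots,\mu(z_{2l}),\mathbf 1]\ne0$.

Take an ordering that begins with $z_1,\dots,z_{2l}$. Consider the $2^l$ orderings obtained by swapping some of the pairs $(z_{2i-1},z_{2i})$, and average \eqref{eq:db} over them with the sign $(-1)^{\text{number of swaps}}$. A term that does not contain both members of a pair is unaffected by that swap, so it cancels. The remaining terms sum to $D$. Hence $s(\prec)\ne0$ for some ordering. The same is true of every ordering that agrees with this one on a sufficiently large finite set, and such orderings have positive probability. So $H>0$.

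For (a), choose $f$ with values in $[0,1]$ such that the numbers $\Lambda_a(f)=\sum_t\Lambda_a(t)f(t)$ are distinct. For counts $(N_t)$ and $z\in[0,1]$, the mean of $\prod_t\{1-zf(t)\}^{N_t}$ under $\mu_a$ is $e^{-z\Lambda_a(f)}$. These functions of $z$ are linearly independent.

For (b), fix $a$. For each $b\ne a$, choose a bounded $f_b$ with $p_b(f_b)=0$ and $p_a(f_b)\ne0$. The product of these $k_0$ functions, applied to separate coordinates, has nonzero mean only under $\mu_a$.
\end{proof}

Write $\zeta_g=1$ if the two rankings of group $g$ disagree on an even number of pairs, and $\zeta_g=-1$ otherwise. Thus $\zeta_g$ is the product of their signs.

Under \eqref{eq:alt}, for a colouring $c$ and a probe of type $x$, define
\[
\Lambda_x(t)=\frac{\kappa}{|J|}\sum_{j\in J}W(x,\xi_j)\mathbf 1\{c_j=t\}.
\]
Here $\kappa=(1-\epsilon)/2$ when $\rho_n=1/n$, and $\kappa=1/(2\iint W)$ in the thinned setting of Theorem~\ref{thm:div}. Write $H(\Lambda_{x_0},\dots,\Lambda_{x_{k_0}})$ for $H$ evaluated at the corresponding Poisson laws. Let $H_n$ be its average over independent uniform types $x_a$ and over the randomness of the colouring, given $J$, the training graph and $(\xi_j)_{j\in J}$.

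\begin{lemma}\label{lem:power}
Suppose the colour of a uniformly chosen training node forms a tight sequence, and
\[
\lim_{\delta\downarrow0}\limsup_nP(H_n<\delta)=0 .
\]
Then the test of Section~\ref{sec:power} is consistent.
\end{lemma}

\begin{proof}
Let $\cF_0$ contain the split, the training graph and $(\xi_j)_{j\in J}$. Given $\cF_0$, the $\zeta_g$ are independent and identically distributed.

Condition also on the types and the colouring of one group. Its $2(k_0+1)$ count vectors are then independent. With probability tending to one, each counted edge has probability $O(1/n)$. Each count vector is then within $O(1/n)$ in total variation of a Poisson vector with the same means.

The halves $J_1,J_2$ are determined by fair coins that are independent of the colouring. So for each colour, the mean count in either half differs from $\Lambda_x(t)$ by $o_P(1)$. Tightness and boundedness of $W$ give the same conclusion in $\ell^1$. Both rankings use the same scores, and therefore
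\[
E(\zeta_1\mid\cF_0)=H_n+o_P(1).
\]
Since $N$ is of order $n$, we get $T_n/N=(1+H_n)/2+o_P(1)$. By Hoeffding's inequality, the critical value is at most $N/2+\{N\log(1/\alpha_n)/2\}^{1/2}+1=N/2+o(n)$. The lemma follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:null} and~\ref{thm:dc}}

\noindent{\bf Proof of Theorem~\ref{thm:null}.}
Let $\cF$ contain the split, all entries other than the rows $Y_i$, and the randomness of step 2. Break ties with independent uniform variables $U_i$. Given $\cF$, the pairs $(Y_i,U_i)$ are independent, and their laws depend only on $\sigma(i)$. This remains true if the rows are thinned at a common $\cF$-measurable rate.

Each group contains two probes $i,i'$ with $\sigma(i)=\sigma(i')$. Exchanging $(Y_i,U_i)$ and $(Y_{i'},U_{i'})$ preserves the conditional law. It leaves the first ranking unchanged and transposes two members of the second, so it changes the sign of $\zeta_g$. Hence each $\zeta_g$ is a fair sign given $\cF$. The groups are disjoint, so these signs are conditionally independent. \qed

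\medskip
\noindent{\bf Proof of Theorem~\ref{thm:dc}.}
(i) Condition on $\cF$ and on the lengths of all the lists. The endpoints in the list of probe $i$ are independent, with probabilities proportional to $\omega_jB_{\sigma(i)\sigma(j)}$, $j\in J_2$. These probabilities do not involve $\omega_i$. After cutting to length $r_g$, two probes from the same community have identically distributed lists. The proof of Theorem~\ref{thm:null} now applies.

(ii) We compare the Bernoulli and Poisson lists of one row with means $p_j$ and $d=\sum_jp_j>0$. Order the edges by independent uniform times in $[0,1]$. Let $\tau$ be the time of the $r$th edge, or $1$ if there are fewer than $r$.

In the Poisson case, a list $j_1,\dots,j_l$ together with its times has density $e^{-d\tau}\prod_ap_{j_a}$. In the Bernoulli case, if the $j_a$ are distinct, the density is
\[
\prod_ap_{j_a}\prod_{j\notin\{j_1,\dots,j_l\}}(1-p_j\tau).
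\]
Since $(1-z)e^z\ge1-z^2$ on $[0,1]$, the ratio of the second density to the first is at least $1-\tau^2\sum_jp_j^2$ on lists without repetition. Under the Poisson law, a repetition has probability at most $\binom r2\eta$. Also $E\tau^2\le r(r+1)/d^2$, because $\tau$ is dominated by a gamma variable. So the two lists are within total variation
\[
\binom r2\eta+r(r+1)\eta\le2r^2\eta .
\]

Given $\cF$, the signs $\zeta_g$ are independent. Comparison with (i) shows that their means are at most $\beta=4(k_0+1)r^2\eta$ in absolute value. Each therefore has Kullback--Leibler divergence at most $\beta^2$ from a fair sign. By Pinsker's inequality and $N\le n/(k_0+1)$, the total variation distance from $N$ fair signs is at most
\[
\beta\sqrt{N/2}\le4r^2\eta\sqrt{k_0n}. \qquad\qed
\]

\subsection{Proofs of Theorems~\ref{thm:div} and~\ref{thm:bdd}}

\noindent{\bf Proof of Theorem~\ref{thm:div}.}
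All sums over $J$ in norms and matrix products are normalized to be averages. Put $\|D\|_\square=|J|^{-2}\max_{S,S'}|\sum_{S\times S'}D_{ij}|$. Let $W_n=(W(\xi_i,\xi_j))_{i,j\in J}$, and let $A_J$ be the training matrix. Bernstein's inequality and a union bound over at most $4^n$ pairs of sets give
\[
\|A_J/\rho_n-W_n\|_\square=O_P\{(n\rho_n)^{-1/2}\}=o_P(1).
\]

Fix $R$. Let $\cP_t$ be the partition after $t$ rounds, write $D_{\cP}$ for the matrix of block averages of $D$, and set $e_t=\|W_n-(W_n)_{\cP_t}\|_\square$. Averaging over blocks does not increase the cut norm. So the sets chosen in round $t+1$ have normalized residual sum at least $c_0e_t-o_P(1)$, in absolute value, for $W_n$. By Cauchy--Schwarz and Pythagoras, the mean square of $(W_n)_{\cP_t}$ increases in that round by at least $c_0^2e_t^2-o_P(1)$. It never exceeds $M^2$, so
\[
\min_{t<R}e_t\le\frac{M}{c_0\sqrt R}+o_P(1).
\]

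Let $\Pi$ average a vector over the classes of $\cP_R$, and let $w_x=(W(x,\xi_j))_{j\in J}$. For a bounded function $f$, also write $f$ for the vector $(f(\xi_j))_j$. The vector $(W_n)_{\cP_t}f$ is fixed by $\Pi$, and $\|Df\|_1\le4\|f\|_\infty\|D\|_\square$ for every matrix $D$. Together with the law of large numbers, this gives
\[
\|w_x-\Pi w_x\|_1\le2\|W(x,\cdot)-\mathsf Tf\|_{L^1}+\frac{8M\|f\|_\infty}{c_0\sqrt R}+o_P(1).
\]
By the spectral expansion of $W$, almost every row lies in the closure of the range of $\mathsf T$. Optimizing over $f$, we obtain $\|w_x-\Pi w_x\|_1\le\delta_R(x)+o_P(1)$, where $\delta_R(x)\to0$ as $R\to\infty$ for almost every $x$. Consequently
\begin{equation}\label{eq:sep}
\|\Lambda_x-\Lambda_{x'}\|_{\ell^1}=\kappa\|\Pi(w_x-w_{x'})\|_1\ge\kappa\big\{\|W(x,\cdot)-W(x',\cdot)\|_{L^1}-\delta_R(x)-\delta_R(x')\big\}-o_P(1).
\end{equation}

Since $W$ has more than $k_0$ rows, $k_0+1$ independent types have distinct rows with positive probability. By \eqref{eq:sep}, there are $R$, $\gamma>0$ and a set of type tuples of positive measure whose mean vectors are pairwise $\gamma$-separated with probability tending to one. These vectors are bounded and have at most $4^R$ coordinates. By Lemma~\ref{lem:pos}(a) and compactness, $H$ is bounded below on all such configurations.

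This value of $R$ is drawn with probability $2^{-R}$, and $H\ge0$ for all other values. So $H_n$ exceeds a positive constant with probability tending to one. The colours, numbered from $1$ to at most $4^R$, are tight. Lemma~\ref{lem:power} completes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:bdd}.}
Consider the Poisson branching process in which an individual of type $x$ has children with intensity $2\kappa W(x,y)\,dy$. Let $q^R_x(t)$ be the probability that its first $R$ generations form the unlabelled rooted tree $t$. Put
\[
\Lambda^R_x(t)=\kappa\int W(x,y)q^R_y(t)\,dy .
\]
Let $\cC_R$ be generated by the functions $x\mapsto\Lambda_x^R(t)$. These fields increase with $R$.

We claim that together they generate $\cC$. A tree of depth at most $R+1$ is specified by the numbers $N_t$ of subtrees of each shape $t$ at its root, and
\begin{equation}\label{eq:tree}
q^{R+1}_x\big((N_t)_t\big)=\exp\Big\{-2\sum_t\Lambda^R_x(t)\Big\}\prod_t\frac{\{2\Lambda^R_x(t)\}^{N_t}}{N_t!}.
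\end{equation}
By induction, every equitable field contains each $\cC_R$. Conversely, the functions in \eqref{eq:tree} are the monomials in the bounded generators of $\cC_R$, multiplied by one $\cC_R$-measurable function that is bounded above and away from zero. Their span is therefore dense in $L^2(\cC_R)$, and $\mathsf T$ maps them into $L^2(\cC_{R+1})$. So the field generated by all the $\cC_R$ is equitable, which proves the claim.

In particular, $\cC$ is countably generated. Equitability then gives, for almost every $x$,
\begin{equation}\label{eq:equit}
E[W(x,\cdot)\mid\cC]=W^*(x,\cdot).
\end{equation}
Hence $\Lambda^R_x(t)=\kappa\int W^*(x,y)q_y^R(t)\,dy$. The functions $q^R_\cdot(t)$ have dense span in $L^2(\cC)$. It follows that two rows of $W^*$ are equal if and only if their vectors $\Lambda^R$ are equal for every $R$. The same holds with ``proportional'' in place of ``equal''.

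(i) If $W^*$ has more than $k_0$ rows, there is an $R$ for which $k_0+1$ independent types have distinct vectors $\Lambda^R$ with positive probability.

After $R$ rounds of refinement, the colour of a node is equivalent to the depth-$R$ ball around it in the universal cover. This is its own depth-$R$ neighbourhood whenever that is a tree. We use the standard branching approximation for bounded kernels (Bollob\'as et al., 2007). The neighbourhoods of two random training nodes, with their types, can be coupled with probability $1-o(1)$ to two independent copies of the process above.

A second-moment calculation thus gives $\Lambda_x(t)\to\Lambda^R_x(t)$ in probability for each $x$ and $t$. The colours are tight, so the convergence also holds in $\ell^1$. By continuity and nonnegativity of $H$,
\[
H_n\ge2^{-R}E\,H(\Lambda^R_{x_0},\dots,\Lambda^R_{x_{k_0}})-o_P(1).
\]
The expectation is positive by Lemma~\ref{lem:pos}(a), and Lemma~\ref{lem:power} applies.

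(ii) The law $P_*$ defined by $W^*$ is a mixture of null laws. Reveal $\tau_i=(\Lambda^R_{\xi_i})_{R\ge0}$ for every node. This variable generates $\cC$, so $W^*(\xi_i,\xi_j)$ is a function $W^*_{ij}$ of $(\tau_i,\tau_j)$. Let $L$ be the likelihood ratio of $(\tau,A)$ under $W$ to that under $W^*$.

Let $\xi_i'$ be a conditionally independent copy of $\xi_i$ given $\tau_i$, and set
\[
h_{ij}=\frac{\{W(\xi_i,\xi_j)-W^*_{ij}\}\{W(\xi'_i,\xi'_j)-W^*_{ij}\}}{W^*_{ij}},
\]
with $0/0=0$. Then $|h_{ij}|\le1/5$, and for large $n$
\[
E_*L^2=E\prod_{i<j}\Big(1+\frac{h_{ij}}{n-W^*_{ij}}\Big)\le C\,E\prod_{i<j}\Big(1+\frac{h_{ij}}n\Big).
\]

Expand the last product as a sum over graphs without isolated vertices. By \eqref{eq:equit}, $h_{ij}$ has mean zero given $(\xi_i,\xi_i')$. So every graph with a vertex of degree one contributes zero. A remaining graph on $v$ vertices has at least $v$ edges. With $z=v^2/(10n)\le v/10$, the graphs on $v$ vertices contribute at most
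\[
\frac{n^v}{v!}\sum_{l\ge v}\frac{z^l}{l!}\le\frac{(nz)^ve^z}{(v!)^2}\le\Big(\frac{e^{2.1}}{10}\Big)^v .
\]
Since $e^{2.1}<10$, the sum over $v$ is bounded. By Cauchy--Schwarz, a test $\phi$ of level $\alpha$ has power $E_*(\phi L)\le(\alpha E_*L^2)^{1/2}\le C\sqrt\alpha$. \qed

\subsection{Proofs of Theorem~\ref{thm:box} and Corollary~\ref{cor:pp}}

\noindent{\bf Proof of Theorem~\ref{thm:box}.}
Fix one of the pairs of communities. Let $Z_n$ be the probability that one run resolves it, given the training graph and its labels. The main step is to show that
\begin{equation}\label{eq:boost}
\lim_{\delta\downarrow0}\limsup_nP(Z_n<\delta)=0 .
\end{equation}
Fix $\beta\in(0,\gamma/4)$. Put $n'=\lfloor(1-2\epsilon)n\rfloor$ and condition on $J$. We may assume that $|J|-n'\ge\epsilon n/2$. We regard the random order of the sampled nodes as part of the algorithm.

\emph{Step 1: the sampled labels.} Let $\mathbf n$ and $\mathbf n'$ be the vectors of community sizes in $J$ and in the sampled set $V$. Given the labels and $V$, the success probability depends only on $\mathbf n'$. Call $V$ \emph{good} if this probability is at least $\gamma/2$ and $|\mathbf n'-n'\pi|\le C_1\sqrt n$. For large $C_1$, the set $V$ is good with probability at least $\gamma/4$.

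With probability at least $1-\beta$, we have $|\mathbf n-|J|\pi|\le C_2\sqrt n$, where $C_2$ depends on $\beta$. The vectors $\mathbf n'$ and $\mathbf n-\mathbf n'$ are independent multinomials. For values $y$ of $\mathbf n$ and $z$ of $\mathbf n'$ in the two ranges just described, Stirling's formula gives
\[
\frac{P(\mathbf n'=z\mid\mathbf n=y)}{P(\mathbf n'=z)}=\frac{P(\mathbf n-\mathbf n'=y-z)}{P(\mathbf n=y)}\ge c>0 ,
\]
because both probabilities in the middle fraction are of order $n^{-(k-1)/2}$. So, outside an event of probability $\beta$, the labels are such that $V$ is good with conditional probability at least $\delta_1=c\gamma/4$.

\emph{Step 2: the edges.} Fix the labels and a good $V$, and put $P_{ij}=Q_{\sigma(i)\sigma(j)}/n$. Let
\[
s=\frac{\epsilon}{2\max(1,\max_{u,v}Q_{uv})},\qquad\epsilon'=\frac{\epsilon-s}{1-s}.
\]
For the analysis, we perform the degradation in two stages. First resample each entry from Bernoulli$(P_{ij})$ with probability $s$. Then, with probability $\epsilon'$, replace it by a Bernoulli$(p'_{ij})$ variable, where
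\[
s(1-\epsilon')P_{ij}+\epsilon'p'_{ij}=\epsilon/n .
\]
Here $0\le p'_{ij}\le2/n$ and $(1-s)(1-\epsilon')=1-\epsilon$. The two stages therefore compose to the original degradation.

Let $A'$ be the graph after the first stage, and let $\psi(A')$ be the success probability given $A'$. Then $E\psi\ge\gamma/2$, so $\{\psi\ge\gamma/4\}$ has probability at least $\gamma/4>\beta$. The entries can be written as functions of identically distributed variables on a finite set, by cutting $[0,1]$ at the values $Q_{uv}/n$. So Lemma~\ref{lem:mos} applies.

Put $\delta_2=\gamma\beta^{C_s}/4$ and $E_0=\{E(\psi(A')\mid A)<\delta_2\}$. If $P(E_0)\ge\beta$, the lemma gives $E\{\psi(A')\mathbf 1_{E_0}\}\ge\delta_2$, which contradicts the definition of $E_0$. Hence $P(E_0)<\beta$ for each good $V$.

By Markov's inequality, with probability at least $1-2\beta$, at least half of the good sets have success probability at least $\delta_2$ given $A$. Together with Step 1, this gives
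\[
P(Z_n<\delta_1\delta_2/2)\le3\beta+o(1),
\]
which proves \eqref{eq:boost}.

\emph{Step 3: all pairs at once.} Number the $L=\binom{k_0+1}2$ pairs. Given the training graph and its labels, the $L$ runs are independent. If $Z_n\ge\delta$ for every pair, then with conditional probability at least $\delta^L$, run $l$ resolves pair $l$ for every $l$.

On that event, the mean vectors $\Lambda_u$ of the $k_0+1$ communities are pairwise at $\ell^1$ distance at least $\gamma/3$, provided that $|J|/n$ is close to $1-\epsilon$. They are bounded and have $2^L$ coordinates. By Lemma~\ref{lem:pos}(a) and compactness, $H$ is at least a constant $h_0>0$ that does not depend on $\delta$. A group contains one probe from each of these communities with fixed positive probability. So \eqref{eq:boost} implies the hypothesis of Lemma~\ref{lem:power}. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:pp}.}
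The degraded copy is a planted partition model on $n'$ nodes with parameters
\[
a'=(1-2\epsilon)\{(1-\epsilon)a+\epsilon\},\qquad b'=(1-2\epsilon)\{(1-\epsilon)b+\epsilon\},
\]
up to factors $1+O(1/n)$. These factors change its law by $o(1)$ in total variation. Choose $\epsilon$ so small that $(a',b')$ satisfies the inequality in (i), or lies in the neighbourhood in (ii).

In case (i), use Lemma~\ref{lem:as}. In case (ii), output a randomly chosen class of the weak recovery estimator. When the estimator succeeds, some class meets two communities in sets whose sizes differ by a positive multiple of $n$; otherwise its agreement could not exceed $1/k$ by a constant.

In both cases, with probability bounded away from zero, the output $S$ has such a difference for some pair. The joint law of the graph and the labels is invariant under renaming the communities. So every fixed pair has this property with probability bounded away from zero. Finally, $a\ne b$, and the sum in \eqref{eq:resolve} equals
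\[
(a-b)\big\{|S\cap\sigma^{-1}(u)|-|S\cap\sigma^{-1}(v)|\big\}.
\]
Theorem~\ref{thm:box} applies, and its proof is valid along any subsequence. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

Take $\epsilon=1/3$. In both cases $m\ge C\log n$. By Chernoff's inequality, with probability tending to one, every community has at least $m/6$ nodes in each of $I$, $J_1$ and $J_2$.

We construct a clustering of $J$ and a classifier for each half, all of which make no error with probability tending to one. The scores are the assigned labels. Each group takes one probe from each of the first $k_0+1$ classes, as classified from the rows $X_i$. If there are fewer classes, we set $N=0$. When no error occurs, $N\ge m/6$ and the two rankings coincide in every group, so the $p$-value is $2^{-N}$.

(i) Let $\theta_u=(B_{u\sigma(j)})_j$ and $\lambda=\sqrt{n\log n}$. By Hoeffding's inequality, with probability tending to one,
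\[
\big|\langle A_i,A_l\rangle_D-\langle\theta_{\sigma(i)},\theta_{\sigma(l)}\rangle_D\big|\le3\lambda
\]
for all $i\ne l$ and all $D\in\{J,J_1,J_2\}$. Here the inner products are unnormalized sums over $D$. By Chernoff's inequality, we may also assume that $\|\theta_u-\theta_v\|_D^2\ge\Delta^2/6$ for all these $D$ and all $u\ne v$.

Join $i,i'\in J$ if $|\langle A_i-A_{i'},A_l\rangle_J|\le6\lambda$ for every other $l\in J$, and take the connected components. Nodes of one community are joined. If $\sigma(i)=u\ne v=\sigma(i')$, then one of $\langle\theta_u-\theta_v,\theta_u\rangle_J$ and $\langle\theta_u-\theta_v,\theta_v\rangle_J$ has absolute value at least $\Delta^2/12$. For large $C$, the two nodes are therefore not joined.

To classify from half $J_h$, choose two training nodes $u',u''$ in each class $u$. Assign probe $i$ to the class that maximizes
\[
2\langle A_i,A_{u'}\rangle_{J_h}-\langle A_{u'},A_{u''}\rangle_{J_h}.
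\]
This is within $9\lambda$ of $\|\theta_{\sigma(i)}\|_{J_h}^2-\|\theta_{\sigma(i)}-\theta_u\|_{J_h}^2$. For large $C$, the assignment is correct.

(ii) Cluster $J$ by maximizing, over all partitions, the sum of $A_{ij}-(p+q)/2$ over pairs in a common class. Suppose a partition disagrees with the truth on $t$ pairs. By Bernstein's inequality, it scores at least as well as the truth with probability at most $\exp\{-ct(p-q)^2/p\}$.

To count partitions, consider each class that contains more than half of the training nodes of some community. Assign one such community to it, and call that community's nodes in the class \emph{core} nodes. Every other node is either separated from at least half of its own community, or joined to more than half of another. Communities have at least $m/3$ training nodes. So a partition with $s$ non-core nodes has $t\ge sm/12$.

Such a partition is determined by its non-core nodes and a representative of the class of each, so there are at most $n^{2s}$ of them. Only the true partition has $s=0$. The probability of a clustering error is thus at most
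\[
\sum_{s\ge1}n^{2s}\exp\{-csm(p-q)^2/(12p)\}=o(1).
\]

Finally, assign each probe to the class towards which its edge density in $J_h$ is largest. By Bernstein's inequality and a union bound, all these densities are within $(p-q)/3$ of their means with probability tending to one. All assignments are then correct. \qed

\subsection{Proof of Theorem~\ref{thm:dcpower}}

A list of colours is a randomized function of the vector of colour counts. So the Poisson approximation in Lemma~\ref{lem:power} still applies.

Suppose the mean vectors $\Lambda_a$ are nonzero, and put $p_a=\Lambda_a/\|\Lambda_a\|_{\ell^1}$. Given the common cut length $l$, the two lists of probe $a$ are independent, each with law $p_a^{\otimes l}$. Lemma~\ref{lem:power} therefore holds with $H$ replaced by
\[
\widetilde H(\Lambda_0,\dots,\Lambda_{k_0})=\sum_{l=1}^rP(\text{the cut length is }l)\,H(p_0^{\otimes l},\dots,p_{k_0}^{\otimes l}),
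\]
which we set to zero if some $\Lambda_a=0$. This function is continuous and nonnegative. By Lemma~\ref{lem:pos}(b), it is positive when the $\Lambda_a$ are nonzero and pairwise nonproportional.

If $W$ or $W^*$ has more than $k_0$ rays, then $k_0+1$ of its rows, drawn independently, are nonzero and pairwise nonproportional with positive probability. In the proof of Theorem~\ref{thm:div}, restrict to types with $\int W(x,y)\,dy$ bounded away from zero, and apply \eqref{eq:sep} after dividing each row by this integral. In the proof of Theorem~\ref{thm:bdd}(i), use the statement about proportional rows that follows \eqref{eq:equit}.

In Theorem~\ref{thm:box}, we have $\|\Lambda_u\|_{\ell^1}\to\kappa d_u>0$ in probability. The modified condition therefore separates the normalized vectors, and Steps 1 and 2 are unchanged. In the planted partition model all $d_u$ are equal, which gives Corollary~\ref{cor:pp}.

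For Theorem~\ref{thm:bdd}(ii), it remains to check that $P_*$ is a mixture of degree-corrected null laws when $W^*$ has at most $k_0$ rays. Write
\[
W^*(x,y)=\omega(x)b_{u(x)}(y),\qquad\omega(x)=\int W^*(x,y)\,dy,\qquad u(x)\in[k_0].
\]
Integrating the symmetry relation $\omega(x)b_{u(x)}(y)=\omega(y)b_{u(y)}(x)$ over $\{x:u(x)=v\}$ shows that $b_v(y)=\omega(y)B_{v\,u(y)}$ for some constants $B_{vv'}$. Hence $W^*(x,y)=\omega(x)\omega(y)B_{u(x)u(y)}$, which has the degree-corrected form. Models with some $\omega_i=0$ are limits of null models, so the level bound extends to them. The second-moment bound is unchanged. \qed

\end{document}
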